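# A short proof of strong convergence and metastability for the Halpern-type Proximal Point Algorithm with comonotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $\rho$-comonotone operator in a real Hilbert space which has a zero and satisfies a range condition. Kohlenbach showed that the Halpern-type proximal point algorithm HPPA converges strongly to the zero nearest to the anchor, with a rate of metastability, if the step sizes satisfy $\gamma_n\ge\gamma>-2\rho\ge0$ and the weights $\alpha_n\in(0,1]$ tend to $0$ and have divergent sum. We derive the convergence and an explicit rate, under the same hypotheses, from one inequality. It compares the iterates with approximate zeros by means of a bounded monotone penalty function. The proof uses no metric projection, weak compactness, Browder-type path or case distinction on the iterates. Our rate has its own formula, which we do not compare numerically with the earlier one. We also give short proofs for the proximal point algorithm PPA, with rates under bounded compactness or a modulus of regularity.

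**Keywords:** Comonotone operators, proximal point algorithm, Halpern iteration, quadratic penalty, metastability.

**Mathematics Subject Classification (2010):** 47H05, 47J25, 03F10

## 1 Introduction

Many problems in optimization ask for a zero of a set-valued operator $A\subseteq H\times H$ in a Hilbert space $H$. The Proximal Point Algorithm PPA (see [18]) iterates the resolvents $J_{\gamma_nA}=(I+\gamma_nA)^{-1}$. Even for maximally monotone $A$ it may fail to converge strongly [8]. This motivates the Halpern-type variant HPPA ([9, 23])

$$x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{\gamma_nA}x_n,$$

which pulls each iterate towards an anchor $u$.

Monotonicity can be relaxed to $\rho$-comonotonicity with $\rho\le 0$ ([3, 5]). Kohlenbach [13, Theorem 4.3] proved that the HPPA then still converges strongly to the zero nearest to $u$, provided that $A$ has a zero, a range condition holds, $\inf\gamma_n>-2\rho$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. He also obtained a rate of metastability in the sense of Tao [21]. His proof shows that the resolvents are averaged, hence uniformly strongly nonexpansive, and then invokes a convergence theorem of Aoyama and Toyoda [2] and the quantitative analysis [11] of [1].

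The direct proofs known to us for monotone operators under these conditions (e.g. [1, 20, 22]) have three steps:

1. Construct the limit $z$ in advance, as a projection or as the limit of Browder's path.
2. Estimate $\langle u-z,x_n-z\rangle$ along subsequences with vanishing residual, using weak compactness or the path.
3. Deal with the remaining indices by a device such as Maingé's lemma [16].

The rates in [6, 11, 20] come from finitizing these steps. Browder's path also underlies the recent rates in [7] for a related iteration.

In this note we replace the three steps by the definition

$$m(t):=\inf\{\|u-z\|^2+ct\|v\|^2:(z,v)\in A\},$$

where $c>0$ is a constant. The function $m$ is nondecreasing and bounded. The two negative terms in the usual estimate for one step of the HPPA add up to a multiple of an expression in this infimum, with $t=1/\alpha_n$ (Lemma 4.1). Strong convergence follows because $m$ has a limit, and the rate follows from the pigeonhole principle applied to $m$ (Theorem 4.2).

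Several ingredients are known. Estimating a Halpern step by squared distances to the anchor, rather than by an inner product, is familiar from CAT(0) spaces; see Saejung [19]. Approximate fixed points almost nearest to the anchor replace the projection in Kohlenbach [10], and related arguments are used by Dinis and Pinto [6]. Quadratic penalties are classical. What we have not seen before is the use of $m(1/\alpha_n)$ to absorb both negative terms at once.

Section 2 contains the two facts about $A$ that we need. Section 3 treats the PPA results [13, Theorems 3.2 and 3.7]. Section 4 contains the main proof and is independent of Section 3. No cited result is used in the proofs.

The quantitative clauses of [13, Theorems 3.2 and 4.3] refer to particular expressions from [12] and [11]. We prove these clauses with explicit rates of our own. We do not re-derive those expressions, and we do not claim that ours are smaller for every input.

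## 2 Preparatory results

Let $H$ be a real Hilbert space and $\mathbb N=\{0,1,2,\ldots\}$. We write $D(A)$, $R(A)$ and $zer\,A$ for the domain, range and set of zeros of $A\subseteq H\times H$.

**Definition 2.1** ([3])**.** *$A$ is $\rho$-comonotone if $\langle y-q,v-w\rangle\ge\rho\|v-w\|^2$ for all $(y,v),(q,w)\in A$.*

Throughout, $\gamma_n\ge\gamma>0$ for all $n$, and $A$ is $\rho$-comonotone with $\rho\in(-\frac\gamma2,0]$. We fix $p\in zer\,A$ and assume that $\overline{D(A)}\subseteq\bigcap_nR(I+\gamma_nA)$. We put

$$c:=\gamma(\gamma+2\rho)\in(0,\gamma^2]$$

and let $\Gamma$ be any function with $\Gamma(n)\ge\gamma_0+\dots+\gamma_n$.

**Lemma 2.2.** *For $(y,v),(q,w)\in A$ and $\lambda\ge\gamma$,*

$$\|y-q\|^2+c\|v-w\|^2\le\|(y+\lambda v)-(q+\lambda w)\|^2.\tag{1}$$

**Proof:** Expanding the right-hand side shows that it is at least $\|y-q\|^2+\lambda(\lambda+2\rho)\|v-w\|^2$. □

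In particular $J_{\gamma_nA}$ is single-valued and nonexpansive, and

$$\|J_{\gamma_nA}x-q\|\le\|x-q\|+\gamma_n\|w\|\qquad\big(x\in R(I+\gamma_nA),\ (q,w)\in A\big).\tag{2}$$

**Lemma 2.3.** *Let $(q_k,w_k)\in A$ with $w_k\to0$. If $(q_k)$ converges, strongly or weakly, to some $x\in R(I+\gamma_0A)$, then $x\in zer\,A$.*

**Proof:** Write $x=y+\gamma_0v$ with $(y,v)\in A$. Passing to the limit in $\langle q_k-y,w_k-v\rangle\ge\rho\|w_k-v\|^2$ gives $(\gamma_0+\rho)\|v\|^2\le0$. Hence $v=0$ and $x=y$. □

A *rate of metastability* for $(x_n)$ is a function $\Phi$ such that

$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\varepsilon,g)\ \forall i,j\in[n,n+g(n)]\ \big(\|x_i-x_j\|\le\varepsilon\big).$$

A sequence with such a rate is Cauchy. Otherwise, for some $\varepsilon$, one could choose $g$ so that every interval $[n,n+g(n)]$ violates the inequality.

## 3 The PPA for comonotone operators

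Let $x_0\in R(I+\gamma_0A)$ and $x_{n+1}:=J_{\gamma_nA}x_n$, and let $b>0$ satisfy $b\ge\|x_0-p\|$. For $n\ge1$ put $w_n:=(x_{n-1}-x_n)/\gamma_{n-1}\in Ax_n$. The following argument is classical for monotone operators (cf. [4]).

**Proposition 3.1.** *For each $z\in zer\,A$ the sequence $(\|x_n-z\|)$ is nonincreasing. Moreover, $\|w_n\|\le b/\sqrt{cn}$ for $n\ge1$.*

**Proof:** By (1), $\|x_{n+1}-z\|^2+c\|w_{n+1}\|^2\le\|x_n-z\|^2$. Taking $z=p$ gives $c\sum_n\|w_n\|^2\le b^2$. By (2) with $x=q=x_n$ we have $\gamma_n\|w_{n+1}\|\le\gamma_n\|w_n\|$. Hence $cn\|w_n\|^2\le b^2$. □

As in [14], $\beta$ is a *modulus of total boundedness* for a set if every sequence $(z_j)$ in that set has indices $j<l\le\beta(k)$ with $\|z_j-z_l\|\le\frac1{k+1}$. The pigeonhole argument below follows [14], and the weak convergence argument is Opial's [17].

**Theorem 3.2.** *1. Let $\overline{D(A)}$ be boundedly compact. Then $(x_n)$ converges strongly to a zero of $A$. Let $\beta$ be a modulus of total boundedness for $\overline{D(A)}\cap\overline B(p,b)$. Given $k\in\mathbb N$ and $g:\mathbb N\to\mathbb N$, put*

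$$h(n):=\left\lceil\frac{16(k+1)^2b^2\Gamma(n)^2}{c}\right\rceil,\qquad n_0:=h(k),\qquad n_{j+1}:=\max\{n_j,h(n_j+g(n_j))\}.$$

*Then there is an $n\le n_{\beta(4k+3)}$ such that, for all $i,i'\in[n,n+g(n)]$ and $s\le k$,*

$$\|x_i-x_{i'}\|\le\tfrac1{k+1}\quad\text{and}\quad\|x_i-J_{\gamma_sA}x_i\|\le\tfrac1{k+1}.$$

*2. If $\overline{D(A)}\subseteq C\subseteq\bigcap_nR(I+\gamma_nA)$ for some closed convex set $C$, then $(x_n)$ converges weakly to a zero of $A$. No compactness is needed here.*

**Proof:** 1) By Proposition 3.1, $i\ge h(n)$ implies $\Gamma(n)\|w_i\|\le\frac1{4k+4}$. Choose $j<l\le\beta(4k+3)$ with $\|x_{n_j}-x_{n_l}\|\le\frac1{4k+4}$. Put $n:=n_j$, so that $n_l\ge h(n+g(n))$. Repeated use of (2) with $(q,w)=(x_{n_l},w_{n_l})$ gives, for $i\in[n,n+g(n)]$,

$$\|x_i-x_{n_l}\|\le\tfrac1{4k+4}+\Gamma(n+g(n))\|w_{n_l}\|\le\tfrac1{2k+2}.$$

Since $i\ge h(k)$, (2) also gives $\|x_i-J_{\gamma_sA}x_i\|\le\gamma_s\|w_i\|\le\frac1{k+1}$. Thus $(x_n)$ is Cauchy, and its limit is a zero by Lemma 2.3.

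2) The sequence is bounded. Its weak cluster points lie in $C$, so they are zeros by Lemma 2.3. If $z,z'$ are two of them, then $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and so does $\langle x_n,z-z'\rangle$. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. □

By Lemma 2.3, $\mathrm{dist}(0,Ax)=0$ holds exactly for $x\in zer\,A$. So a *modulus of regularity* in the sense of [15] is a function $\phi:(0,\infty)\to(0,\infty)$ such that, for $x\in\overline B(p,b)$, $\mathrm{dist}(0,Ax)<\phi(\varepsilon)$ implies $\mathrm{dist}(x,zer\,A)<\varepsilon$.

**Theorem 3.3.** *If $A$ has such a modulus $\phi$, then $(x_n)$ converges to a zero of $A$ with rate of convergence $\lfloor b^2/(c\,\phi(\varepsilon/2)^2)\rfloor+1$.*

**Proof:** At this index $n$ we have $\|w_n\|<\phi(\varepsilon/2)$. So some zero is at distance less than $\varepsilon/2$ from $x_n$, and hence from all later iterates. The limit is a zero by Lemma 2.3. □

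In our notation, the rate in [13, Theorem 3.7] is $\lceil4b^2/(c\,\phi(\varepsilon/2)^2)\rceil+2$.

## 4 The HPPA for comonotone operators

Let $C$ be closed and convex with $\overline{D(A)}\subseteq C\subseteq\bigcap_nR(I+\gamma_nA)$. For $u,x_0\in C$ and $(\alpha_n)\subset(0,1]$ define

$$y_n:=J_{\gamma_nA}x_n,\qquad x_{n+1}:=\alpha_nu+(1-\alpha_n)y_n\in C.$$

Thus $x_n=y_n+\gamma_nv_n$ with $(y_n,v_n)\in A$. For $t>0$ let

$$m(t):=\inf\{\|u-z\|^2+ct\|v\|^2:(z,v)\in A\}.$$

The function $m$ is nondecreasing, and $0\le m(t)\le\mathrm{dist}(u,zer\,A)^2$.

**Lemma 4.1.** *For all $(q,w)\in A$ and $n\in\mathbb N$,*

$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\big(\|x_n-q\|+2\gamma_n\|w\|\big)^2+\alpha_n\Big(\|u-q\|^2-(1-\alpha_n)\,m(1/\alpha_n)\Big).\tag{3}$$

**Proof:** By the triangle inequality in $H\times H$, (1) and $\sqrt c\le\gamma_n$,

$$\big(\|y_n-q\|^2+c\|v_n\|^2\big)^{1/2}\le\|x_n-q-\gamma_nw\|+\sqrt c\,\|w\|\le\|x_n-q\|+2\gamma_n\|w\|.$$

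Insert the resulting bound on $\|y_n-q\|^2$ into the identity

$$\|x_{n+1}-q\|^2=(1-\alpha_n)\|y_n-q\|^2+\alpha_n\|u-q\|^2-\alpha_n(1-\alpha_n)\|u-y_n\|^2.$$

The two negative terms add up to

$$-\alpha_n(1-\alpha_n)\Big(\|u-y_n\|^2+\frac c{\alpha_n}\|v_n\|^2\Big)\le-\alpha_n(1-\alpha_n)\,m(1/\alpha_n).\qquad\square$$

**Theorem 4.2.** *Assume in addition that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

*1. The sequence $(x_n)$ converges strongly to the unique zero of $A$ nearest to $u$.*

*2. Let $b>0$ satisfy $b\ge\|u-p\|$ and $b\ge\|x_0-p\|$. Let $r$ and $S$ be $\mathbb N$-valued moduli for the two conditions on $(\alpha_n)$: for all integers $t,L\ge1$ and $n\ge0$,*

$$\alpha_i\le\frac1t\ \text{ for } i\ge r(t),\qquad S(L,n)\ge n,\qquad\prod_{i=n}^{S(L,n)-1}(1-\alpha_i)\le\frac1L.$$

*Given $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, put*

$$L:=\left\lceil\frac{100b^2}{\varepsilon^2}\right\rceil,\qquad N(t):=S(L,r(t)),\qquad f(t):=\max\left\{t,\left\lceil\frac{4L^2}{c}\,\Gamma\big(N(t)+g(N(t))\big)^2\right\rceil\right\}.$$

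*Then*

$$\Phi(\varepsilon,g):=\max_{0\le j<L}N\big(f^{(j)}(L)\big)$$

*is a rate of metastability for $(x_n)$, where $f^{(j)}$ is the $j$-th iterate of $f$. On the interval obtained we also have $\|x_i-J_{\gamma_0A}x_i\|\le\varepsilon$.*

**Proof:** 1) Let $m_\infty:=\lim_{t\to\infty}m(t)$. Choosing $(q_k,w_k)\in A$ with $\|u-q_k\|^2+ck\|w_k\|^2\le m(k)+1/k$, we obtain a sequence in $A$ with

$$w_k\to0,\qquad\limsup_k\|u-q_k\|^2\le m_\infty.\tag{4}$$

For any sequence in $A$ satisfying (4), put $a_n:=\limsup_k\|x_n-q_k\|^2<\infty$. Letting $k\to\infty$ in (3) gives

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n,\qquad\text{where }\ 0\le\delta_n:=m_\infty-(1-\alpha_n)\,m(1/\alpha_n)\to0.$$

By induction, $a_n\le a_l\prod_{i=l}^{n-1}(1-\alpha_i)+\sup_{i\ge l}\delta_i$ for $n\ge l$. Hence $a_n\to0$.

Since $\|x_n-x_l\|\le\sqrt{a_n}+\sqrt{a_l}$, the sequence $(x_n)$ converges to some $x\in C$. Since $\limsup_k\|x-q_k\|\le\|x-x_n\|+\sqrt{a_n}$ for all $n$, also $q_k\to x$. So $x$ is a zero by Lemma 2.3. It is a nearest one, because $\|u-x\|^2\le m_\infty\le\mathrm{dist}(u,zer\,A)^2$. If $z$ is any nearest zero, the constant sequence $(z,0)$ satisfies (4), and therefore $z=x$.

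2) The numbers $m(f^{(j)}(L))$, $0\le j\le L$, are nondecreasing and lie in $[0,b^2]$. So for some $j<L$ the integer $t:=f^{(j)}(L)$ satisfies

$$t\ge L,\qquad m(f(t))\le m(t)+b^2/L.\tag{5}$$

Put $M:=N(t)+g(N(t))$. We show that $[N(t),M]$ is the required interval. Choose $(q,w)\in A$ with

$$\|u-q\|^2+cf(t)\|w\|^2\le\min\{b^2,\ m(t)+2b^2/L\}.$$

If the minimum is $b^2$, the pair $(p,0)$ will do. Otherwise such a pair exists by (5).

By (2) and induction, $\|x_n-p\|\le b$, and so $\|x_n-q\|\le3b$ for all $n$. By the definition of $f$, the numbers $e_n:=2\gamma_n\|w\|$ satisfy $\sum_{n\le M}e_n\le b/L$. For $n\ge r(t)$ we have $\alpha_n\le1/t\le1/L$, whence $(1-\alpha_n)m(1/\alpha_n)\ge m(t)-b^2/L$. Thus (3) gives

$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\frac{3b^2}L+7be_n\qquad(r(t)\le n\le M).$$

Iterating from $r(t)$, we get for every $i\in[N(t),M]$

$$\|x_i-q\|^2\le9b^2\prod_{n=r(t)}^{i-1}(1-\alpha_n)+\frac{3b^2}L+\frac{7b^2}L\le\frac{19b^2}L\le\frac{\varepsilon^2}4.$$

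So any two of these iterates are within $\varepsilon$ of each other. Finally, (2) gives

$$\|x_i-J_{\gamma_0A}x_i\|\le2\|x_i-q\|+\gamma_0\|w\|\le10b/\sqrt L\le\varepsilon.\qquad\square$$

The proof is complete. The following two remarks concern only the inputs of the rate.

**Remark 4.3.** Besides $b$, $c$ and moduli for the hypotheses on $(\alpha_n)$, the rate uses only upper bounds on the step sizes. No rate can be independent of the step sizes.

To see this, take $H=\mathbb R$, $A=\eta I$ with $\eta\in(0,1)$, $u=x_0=1$ and $\alpha_n=\frac1{n+2}$. Let $\gamma_n=\eta^{-2}$ if $n\in\{1,4,16,\ldots\}$, and $\gamma_n=1$ otherwise. For $l=4n\in\{4,16,\ldots\}$ we have, as $\eta\to0$,

$$x_l\to1-\tfrac{n+1}{4n+1}\ge\tfrac35,\qquad x_{l+1}\to\tfrac1{l+2}\le\tfrac16.$$

Every interval $[i,4i+5]$ contains such a pair $l,l+1$. So no bound for $\varepsilon=\frac13$ and $g(i)=3i+5$ is valid for all $\eta$.

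**Remark 4.4.** The rate in [11] takes a rate of metastability for a Browder-type sequence as a further input. Theorem 4.2 needs no such input, but it can use one, since any integer $t$ satisfying (5) suffices for the proof.

For $k\ge1$ let $z_k\in C$ solve $z_k=\frac1ku+(1-\frac1k)J_{\gamma_0A}z_k$. Write $z_k=q_k+\gamma_0w_k$ with $(q_k,w_k)\in A$. Then $u=q_k+\lambda w_k$ for $\lambda=k\gamma_0$, and (1) gives $\lambda\|w_k\|=\|u-q_k\|\le2b$.

Since $\lambda(\lambda+2\rho)\ge(1-\frac1k)^2\lambda^2$, the proof of Lemma 2.2 shows that

$$\|u-z_k\|=(1-\tfrac1k)\lambda\|w_k\|\le\|u-z\|+2\lambda\|v\|\qquad\text{for all }(z,v)\in A.$$

Taking the infimum in the definition of $m(t)$, and testing $m(s)$ with $(q_K,w_K)$, we obtain for $s,t,k,K\ge1$

$$\|u-z_k\|\le\sqrt{m(t)}+\frac{2bk\gamma_0}{\sqrt{ct}},\qquad\sqrt{m(s)}\le\|u-z_K\|+\frac{4bs}K.$$

Put $t_k:=\lceil(12Lk\Gamma(0))^2/c\rceil\ge L$ and $K:=k+24Lf(t_k)$. Any rate of metastability for $(z_k)$ yields a bound $B$ on some $k\ge1$ with $\|z_k-z_K\|\le b/(6L)$. For this $k$ we get $\sqrt{m(f(t_k))}-\sqrt{m(t_k)}\le b/(2L)$, so $t_k$ satisfies (5). Hence $\max_{1\le k\le B}N(t_k)$ is also a rate of metastability for $(x_n)$.
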